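# Large-Scale Traffic Signal Timing with Exact Queue Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic signal timing asks for the cycle length, green splits and offsets that minimize vehicle delay in a road network. Existing efficient algorithms with global guarantees treat the offsets alone and optimize a surrogate for delay. We determine the complexity of minimizing the delay itself, in the standard nonlinear fluid queue model. Consider a planar network with $n$ intersections, steady and non-negligible demand, and a mean trip length of $L$ signals. We optimize all timing parameters simultaneously, to within a factor $1+\varepsilon$ of the global optimum, in time $O(n\log n)+(L/\varepsilon)^{O(L/\varepsilon)}n$. The treewidth is unrestricted, and links may be arbitrarily close to saturation. Under the Gap Exponential Time Hypothesis, time $2^{\Omega(L/\varepsilon)}$ is necessary even for offsets alone, so the exponent is optimal up to a logarithm. Without planarity, it is NP-hard to improve by more than a constant factor on the ratio $O(L)$ that every plan achieves. We also prove a global guarantee for local search, and show that the optimum of the sinusoidal model can have $\Omega(n)$ times the minimum delay.

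## I. Introduction

A fixed-time signal plan is made of three kinds of decisions:

- the *cycle length*, after which the signals repeat;
- the *green splits*, which divide the cycle among the movements at an intersection; and
- the *offsets*, which position the cycles of different intersections relative to one another.

The engineer wants the combination under which vehicles wait least. The difficulty is that waiting is not a local quantity. Each signal reshapes the platoons that cross it, so one queue can depend on every signal upstream of it, and on its own past through loops in the network.

In this paper we optimize all three kinds of decisions without simplifying this dependence. We use the fluid queue network of Muralidharan, Pedarsani and Varaiya [2], who asked for a way to compute its periodic orbit so that signal plans could be optimized. Hosseini and Savla [3] later computed the orbit of a *given* plan. Our subject is the search for the best plan.

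### A. Previous Approaches

Methods that track platoon shapes have lacked either a global guarantee or a polynomial running time. TRANSYT [4] improves a plan by hill climbing. Köhler and Strehler [5] solve a mixed-integer program on a cyclically time-expanded network.

The classical simplification makes the delay on a link a function of the offset difference between its two ends [6], [7]. Dynamic programming then applies to tree-like networks. The general problem of this type is NP-hard [8], [9], and recent work gives a quadratic quantum speedup over exhaustive search [10].

Coogan et al. [11] replace every flow by a sinusoid. Ouyang, Zhang, Lavaei and Varaiya [1], whose paper is our starting point, give a $\pi/4$-approximation for a maximization form of that model. It runs in $O(n^{1.5})$ time when the treewidth is bounded. They leave open whether the sinusoidal model is faithful, and they note that true global optimality requires choosing cycle lengths, splits and offsets together. We know of no earlier efficient algorithm with a nontrivial guarantee for the delay of the queue network itself, even for offsets alone.

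### B. Main Results

Let $L$ be the mean number of signals crossed per trip. The ratios below refer to *regular* instances (Definition 3), which have steady demand and non-negligible red times and loads. On such instances every plan is an $O(L)$-approximation.

1. On planar networks, a $(1+\varepsilon)$-optimal choice of cycle length, stage sequences, splits and offsets is computable in time $O(n\log n)+(L/\varepsilon)^{O(L/\varepsilon)}n$ (Corollary 11). An additive version needs no regularity and does not depend on $L$ (Theorem 10).
2. Under Gap-ETH, time $2^{\Omega(L/\varepsilon)}$ is necessary. A ratio $n^{1-\alpha}$ is NP-hard on planar networks, and a ratio $\Omega(L)$ is NP-hard on general networks even for constant $L$ (Theorem 17).
3. On planar networks, a plan that cannot be improved by retiming $k$ connected intersections is within a factor $1+O(L/\sqrt k)$ of optimal (Theorem 14).
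4. On a uniform two-way street, the global optimum of the sinusoidal model has at least $(n-9)/6$ times the minimum delay (Theorem 16).

The key step is an identity (Theorem 5). Guess the flow profile on every link, and charge each intersection for its queues and for a buffer that turns its actual output into the guessed one. The minimum total charge is *exactly* the delay of the network. An error in a guess is therefore paid for once, however far the affected vehicles travel.

The identity uses the fact that holding vehicles back cannot reduce total delay. That fact comes from monotonicity of cumulative flows, an idea that Schmitt and Lygeros [12] use for freeway control. We minimize the charge by recursion on planar separators [13], [14], describing profiles coarsely on large separators and finely on small ones. This resembles the scale-dependent portals of Arora [15]. The analysis of local search follows the exchange argument of [16], [17]. Deriving lower bounds for planar approximation schemes from gap problems follows Marx [18].

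### C. Future Work

Our model has deterministic demand, fixed turn ratios and unlimited storage. No queue in it exceeds one cycle of its link's flow, so the storage assumption matters only for links too short to hold that amount. We prove no approximation ratio for such links or for random arrivals. The constants in our exponents are large, and we report no experiments. A logarithmic gap remains between the two bounds on the exponent.

### Notation

Functions of time are bounded and $T$-periodic unless stated otherwise. Relations between rates hold almost everywhere. We write $\langle z\rangle$ for the mean of $z$, and
$$\|z\|=\max_{0\le t-t'\le T}\Big|\int_{t'}^{t}z\Big|.$$
If $\langle z\rangle=0$, then $\|z\|$ is the maximum minus the minimum of a primitive of $z$.

## II. Problem Formulation

We first describe the queue dynamics under a given plan, and then state the optimization problem.

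### A. Traffic Network Model

The network has a set $\mathcal S$ of $n$ intersections and a set $\mathcal L$ of links. The queue of link $l$ is served at intersection $\sigma(l)$. An *entry link* comes from outside. An *internal link* starts at an intersection $\tau(l)\ne\sigma(l)$ and has travel time $\lambda_l>0$. Parallel links are allowed, so each turning lane may have its own queue. The network is *planar* if its internal links form a planar graph.

A fraction $\beta_{kl}\ge0$ of the traffic leaving $k$ turns into $l$, with $\beta_{kl}=0$ unless $\sigma(k)=\tau(l)$. The matrix $\beta$ has row sums at most one. Every vehicle eventually leaves, so its spectral radius is less than one. Define
$$(\mathsf Pd)_l(t)=\sum_k\beta_{kl}\,d_k(t-\lambda_l).$$

Every link may receive outside demand at a rate $e_l(t)\ge0$, which is a step function. Its signal offers a service rate $c_l(t)\in[0,s]$, where $s$ is the largest saturation flow. The queues $q$ and departure rates $d$ satisfy
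$$\dot q=e+\mathsf Pd-d,\qquad q\ge0,\qquad 0\le d\le c, \tag{1}$$
$$d_l(t)=c_l(t)\quad\text{whenever }q_l(t)>0. \tag{2}$$
A periodic solution of (1)–(2) is a *steady state*. A periodic solution of (1) alone is a *relaxed state*, in which vehicles may be held during green.

In either case $\langle d\rangle=f$, where $f=\langle e\rangle+\beta^{\mathsf T}f$. As in [1], the mean flows $f$ are part of the input. We assume the stability condition $\langle c_l\rangle>f_l$, with no lower bound on the margin.

For a single queue with rates $a,c\ge0$ and $\langle a\rangle\le\langle c\rangle$, put
$$Q[a,c](t)=\max_{t-T\le t'\le t}\int_{t'}^t(a-c),\qquad D[a,c]=a-\tfrac{d}{dt}Q[a,c]. \tag{3}$$
This is the usual reflection formula, and we use its standard properties (see [2, Sec. 2]):

- $D=c$ where $Q>0$, and $D=a\le c$ where $Q=0$.
- $Q$ and $D$ are nondecreasing in $a$.
- $\langle D\rangle=\langle a\rangle$ and $0\le Q\le T\langle a\rangle$.
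- If $\langle a\rangle<\langle c\rangle$, then $(Q,D)$ is the only steady state of the queue.

If $\langle a\rangle=\langle c\rangle$, then $D=c$, because $D\le c$ and the two have the same mean.

**Lemma 1.** *If $\langle a\rangle=\langle a'\rangle\le\min\{\langle c\rangle,\langle c'\rangle\}$, then*
$$\max_t\big|Q[a,c]-Q[a',c']\big|\le\|a-a'\|+\|c-c'\|,$$
$$\big\|D[a,c]-D[a',c']\big\|\le\|a-a'\|+2\|c-c'\|.$$

*Proof.* The first bound follows directly from (3). Let $A$ and $A'$ be primitives of $a$ and $a'$. A primitive of $D[a,c]$ is
$$\min_{t-T\le t'\le t}\Big(A(t')+\int_{t'}^tc\Big).$$
The values of $A-A'$ lie in an interval of length $\|a-a'\|$. The difference between the minima for $A$ and $A'$ lies in the same interval. Replacing $c$ by $c'$ then moves the minimum by at most $\|c-c'\|$ in either direction. ∎

Existence and uniqueness in the next lemma are due to [2], and the iteration in its proof appears in [3]. We include the argument for completeness.

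**Lemma 2.** *There is a unique steady state $(q^\circ,d^\circ)$. Every relaxed state $(q,d)$ satisfies $\sum_l\langle q_l\rangle\ge\sum_l\langle q_l^\circ\rangle$.*

*Proof.* Let $a^0=e$ and $a^{j+1}=e+\mathsf PD[a^j,c]$, with $D$ applied link by link. The sequence is nondecreasing and bounded, and $\langle a^j\rangle\le f$. Let $a$ be its limit. We have $D[a^j,c]\le D[a,c]$, and the means converge, so $D[a^j,c]\to D[a,c]$ in $L^1$. Hence $a=e+\mathsf PD[a,c]$, which gives a steady state $(q^\circ,d^\circ)$.

For a relaxed state $(q,d)$, set $y=\sum_{j\ge0}\mathsf P^j(q-q^\circ)$. The series and its derivative converge geometrically. By (1),
$$y=q-q^\circ+\mathsf Py,\qquad \dot y=d^\circ-d. \tag{4}$$

Let $y_l$ attain its minimum $m_l$ at time $t$. Since $\langle d_l^\circ\rangle<\langle c_l\rangle$, the queue $q_l^\circ$ vanishes in every cycle. Let $t'\le t$ be the last time at which it vanishes. On $(t',t)$ we have $d_l^\circ=c_l\ge d_l$. Therefore
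$$m_l\ge y_l(t')=q_l(t')+(\mathsf Py)_l(t')\ge\sum_k\beta_{kl}m_k.$$
Iterating $m\ge\beta^{\mathsf T}m$ gives $m\ge0$, so $y\ge0$. Averaging (4) now yields
$$\sum_l\langle q_l-q_l^\circ\rangle=\sum_k\Big(1-\sum_l\beta_{kl}\Big)\langle y_k\rangle\ge0.$$
If $(q,d)$ is also a steady state, symmetry gives $y=0$, and so $(q,d)=(q^\circ,d^\circ)$. ∎

### B. Signal Timing Problem

Fix the cycle length $T$ for now. A *stage* at an intersection specifies constant service rates for the links served there. An all-red interval counts as a stage. A *setting* $x_v$ of intersection $v$ consists of a stage sequence from a given list, together with switching times
$$t_1\in[0,T],\qquad t_1\le t_2\le\dots\le t_p\le t_1+T.$$
Thus $t_1$ is the offset, and the differences are the splits.

The switching times must obey given linear inequalities. These can express minimum and maximum greens, clearance times, a cap on the degree of saturation, or fixed splits. We assume that feasible settings exist and that all of them satisfy the stability condition.

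A constant $\Delta\ge2$ bounds the size of one intersection: its numbers of links, stage sequences, stages per sequence and inequalities, and the number of steps of each $e_l$.

A *plan* is a choice $x=(x_v)_{v\in\mathcal S}$ of feasible settings. With $q^\circ$ its steady state, the problem is
$$J^\star=\min_xJ(x),\qquad J(x)=\sum_{l\in\mathcal L}\langle q_l^\circ\rangle. \tag{5}$$
By Little's law, $J(x)$ is the total demand times the mean delay per trip. The minimum is attained because $J$ is continuous, by Theorem 5 and Lemma 7 below. The *mean trip length* is
$$L=\sum_lf_l\Big/\sum_l\langle e_l\rangle.$$

**Definition 3.** Fix constants $r,\rho\in(0,1]$. An instance is *regular* if:

1. the demands $e_l$ are constant in time;
2. in every setting, each link with $e_l>0$ has a red interval of length at least $rT$; and
3. $\sum_lf_l\ge\rho ns$.

**Lemma 4.** *Every plan of a regular instance satisfies*
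$$\frac{r^2\rho}{2L}\,nsT\le J^\star\le J(x)\le\frac{2L}{r^2}\,J^\star.$$

*Proof.* During red, $q_l^\circ$ grows at rate at least $e_l$, so $\langle q_l^\circ\rangle\ge e_lr^2T/2$. Summing gives $J^\star\ge r^2T\sum_lf_l/(2L)$. On the other hand, $q_l^\circ\le Tf_l$ under every plan. ∎

## III. Approximation Algorithm

Each term of (5) may depend on the whole plan. In this section we rewrite the objective as a sum of local terms, and then make the new problem finite.

For an internal link $l$, let $g_l=\sum_k\beta_{kl}f_k\le s$. A *profile* for $l$ is any function $u_l\ge0$ with $\langle u_l\rangle=g_l$. It is a guess for the rate at which traffic enters the link. Given profiles $u$ and a plan $x$, define
$$a_k(t)=e_k(t)+u_k(t-\lambda_k),\qquad o_l=\sum_k\beta_{kl}D[a_k,c_k],$$
with $a_k=e_k$ on entry links. Then $\langle a_k\rangle=f_k$ and $\langle o_l\rangle=g_l$. The *charge* of intersection $v$ is
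$$\varphi_v(x_v,u)=\sum_{k:\,\sigma(k)=v}\big\langle Q[a_k,c_k]\big\rangle+\sum_{l:\,\tau(l)=v}\big\langle Q[o_l,u_l]\big\rangle. \tag{6}$$
The second sum is the content of buffers that receive $o_l$ and release $u_l$. The charge depends only on $x_v$ and on the profiles of the links at $v$. Write $\Phi=\sum_v\varphi_v$.

**Theorem 5.** *For every network and every plan,*
$$J(x)=\min_u\Phi(x,u).$$
*The minimum is attained by the steady-state profiles $u_l^\circ=\sum_k\beta_{kl}d_k^\circ$.*

*Proof.* For $u=u^\circ$, the functions $a_k$ are the true arrival rates. Hence $Q[a_k,c_k]=q_k^\circ$ and $o_l=u_l$, so $\Phi(x,u^\circ)=J(x)$.

Now take any profiles $u$. Let $h_l=Q[o_l,u_l]$ on internal links and $h_l=0$ on entry links. Since $o_l$ and $u_l$ have the same mean, $\dot h_l=o_l-u_l$. Move each buffer to the downstream end of its link by setting
$$d_l=D[a_l,c_l],\qquad q_l(t)=Q[a_l,c_l](t)+h_l(t-\lambda_l).$$
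Then $q\ge0$ and $0\le d\le c$. The two occurrences of $u_l(t-\lambda_l)$ in $\dot q_l$ cancel, which leaves $\dot q=e+\mathsf Pd-d$. So $(q,d)$ is a relaxed state, and $\sum_l\langle q_l\rangle=\Phi(x,u)$. Lemma 2 gives $J(x)\le\Phi(x,u)$. ∎

*Remark 6.* Every charge lies between $0$ and $2T\sum_{\sigma(k)=v}f_k$. Hence retiming one intersection changes the delay of the entire network by at most two cycles per vehicle that uses that intersection.

**Lemma 7.** *Replacing a profile $u_l$ by $u_l'$ changes $\varphi_{\sigma(l)}$ by at most $2\|u_l-u_l'\|$, and $\varphi_{\tau(l)}$ by at most $\|u_l-u_l'\|$. Replacing $c_k$ by another stable rate $c_k'$ changes $\varphi_{\sigma(k)}$ by at most $3\|c_k-c_k'\|$.*

*Proof.* Apply Lemma 1 to each term of (6). A change of norm $\delta$ in $D[a_k,c_k]$ changes the second sum by at most $\sum_l\beta_{kl}\delta\le\delta$. ∎

We now discretize the settings. Fix an integer $B\ge2$. For each stage sequence at $v$, divide $[0,2T]^p$ into cubes of side $T/B$. In each cube that contains a feasible vector of switching times, find one by linear programming. This gives a set $\mathcal X_v$ of at most $\Delta(2B)^\Delta$ feasible settings.

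To discretize the profiles, give each internal link an integer *resolution* $b_l\ge1$, and divide the cycle into $b_l$ equal slots. Let $\mathcal U_l$ contain the profiles that are constant on each slot and whose integral over each slot is a multiple of $g_lT/b_l$. Then
$$|\mathcal U_l|=\binom{2b_l-1}{b_l}\le4^{\,b_l-1}. \tag{7}$$
The finite problem is
$$\hat J=\min\big\{\Phi(x,u):\ x_v\in\mathcal X_v,\ u_l\in\mathcal U_l\big\}. \tag{8}$$

**Theorem 8.** *If $(\hat x,\hat u)$ solves (8), then*
$$J(\hat x)\le\hat J\le J^\star+3\Delta sT\Big(\frac{\Delta n}{B}+\sum_l\frac1{b_l}\Big).$$

*Proof.* The first inequality is Theorem 5. For the second, we round an optimal plan and its steady-state profiles $u^\circ$.

Replace each setting by the representative of its cube. At most $\Delta$ switching times move, each by at most $T/B$. Thus each of the at most $\Delta n$ service rates changes by at most $\Delta sT/B$ in norm.

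Next, note that $0\le u_l^\circ\le\Delta s$. Interpolate $\int_0^tu_l^\circ$ linearly between slot boundaries. A function with slope in $[0,\Delta s]$ stays within $\Delta sT/(4b_l)$ of its chord on a slot. So this step changes the profile by at most $\Delta sT/(2b_l)$ in norm.

Now round the values at slot boundaries down to multiples of $g_lT/b_l$. This preserves monotonicity and the values at $0$ and $T$, and changes the profile by at most $g_lT/b_l$ in norm. The result belongs to $\mathcal U_l$ and is within $\Delta sT/b_l$ of $u_l^\circ$. Lemma 7 completes the proof. ∎

It remains to choose resolutions that are high enough for Theorem 8 and low enough for (8) to be solved quickly.

## IV. Efficient Implementation for Planar Networks

In this section we spend the same number of bits on every separator in a recursive decomposition, whatever its size. Most links lie only on small separators, so most links receive a high resolution.

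### A. Separator Decomposition

We use the planar separator theorem [13] in the following form. Given a planar graph with $m$ vertices and nonnegative vertex weights, one can find in $O(m)$ time at most $\sqrt{8m}$ vertices whose removal leaves every component with at most $2/3$ of the total weight.

Define the *weight* of a set of links as the sum of $b_l-1$ over the set. For $U\subseteq\mathcal S$, let $\partial U$ be the set of internal links with exactly one end in $U$.

We build a forest of connected *regions*, whose roots are the components of the network. When a region $U$ is reached, the links of $\partial U$ already have resolutions. We process $U$ as follows.

1. Apply the separator theorem to $U$ twice. First use unit weights. Then give each vertex the weight of its links in $\partial U$. Let $X(U)$ be the union of the two separators, so that $1\le|X(U)|\le6\sqrt{|U|}$.
2. Let $\mathcal N(U)$ be the set of links with both ends in $U$ and at least one end in $X(U)$. Give these links the resolution
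$$b_l=\big\lceil B/\sqrt{|U|}\,\big\rceil. \tag{9}$$
3. Make the components of $U\setminus X(U)$ the children of $U$.

The sets $X(U)$ partition the intersections, and the sets $\mathcal N(U)$ partition the internal links. We have $|\mathcal N(U)|\le6\Delta\sqrt{|U|}$. A child has at most $2/3$ as many vertices as its parent. Hence, for every intersection $v$ and every $k\ge1$,
$$\sum_{U\ni v,\ |U|>k}|U|^{-1/2}\le\frac{k^{-1/2}}{1-\sqrt{2/3}}\le\frac{5.5}{\sqrt k}. \tag{10}$$

**Lemma 9.** *For every region $U$, the set $\partial U\cup\mathcal N(U)$ has weight at most $24\Delta B$. Moreover,*
$$\sum_l\frac1{b_l}\le6\Delta n\,\frac{7+5\ln B}{B}.$$

*Proof.* By (9), the weight of $\mathcal N(U)$ is at most $6\Delta B$. We show by induction that $\partial U$ has weight at most $18\Delta B$. A root has empty boundary. The boundary of a child of $U$ consists of links of $\mathcal N(U)$ and of at most $2/3$ of $\partial U$ by weight. Its weight is therefore at most $6\Delta B+12\Delta B$. This proves the first claim.

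For the second claim, (9) gives
$$\sum_l\frac1{b_l}\le\sum_U6\Delta\sqrt{|U|}\,\min\Big\{1,\frac{\sqrt{|U|}}B\Big\}=6\Delta\sum_v\sum_{U\ni v}\min\Big\{\frac1{\sqrt{|U|}},\frac1B\Big\}.$$
Fix $v$. By (10), the regions with $|U|>B^2$ contribute at most $5.5/B$. At most $1+\log_{3/2}B^2\le1+5\ln B$ other regions contain $v$, and each contributes $1/B$. ∎

### B. Overall Algorithm

The complete algorithm has four steps.

1. Build the regions and assign the resolutions (9).
2. Construct the sets $\mathcal X_v$.
3. Process the regions from the leaves upward. For each choice of profiles on $\partial U$, compute
$$V_U(u_{\partial U})=\min_{u_{\mathcal N(U)}}\Big[\sum_{v\in X(U)}\min_{x_v\in\mathcal X_v}\varphi_v(x_v,u)+\sum_{U'\text{ child of }U}V_{U'}(u_{\partial U'})\Big], \tag{11}$$
where each $u_l$ ranges over $\mathcal U_l$.
4. Return the sum $\hat J$ of the values at the roots, and recover a minimizing plan $\hat x$ by backtracking.

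**Theorem 10.** *For every planar network and every $\eta\in(0,1/2]$, one can compute a plan $\hat x$ and a number $\hat J$ with*
$$J(\hat x)\le\hat J\le J^\star+\eta\,nsT$$
*in $O(n\log n)+(1/\eta)^{O(1/\eta)}\,n$ arithmetic operations. The implied constants depend only on $\Delta$.*

*Proof.* Every term inside (11) depends only on profiles in $\partial U\cup\mathcal N(U)$. By induction, $V_U$ is the least total charge of $U$ for the given boundary profiles. So the algorithm solves (8). Theorem 8 and Lemma 9 give
$$\hat J-J^\star\le\Delta^2nsT\,\frac{129+90\ln B}{B}.$$
This is at most $\eta nsT$ for some $B=O(\eta^{-1}\log\eta^{-1})$.

The forest has $O(\log n)$ levels, and each is built in $O(n)$ time. By (7) and Lemma 9, step 3 examines at most $4^{24\Delta B}$ combinations of profiles per region. Links of resolution one have a single profile and need no place in the tables.

A charge involves step functions with $O(B)$ steps. It is evaluated exactly by running each queue in (6) for two cycles from empty. Thus one combination costs $B^{O(1)}$ operations per vertex of $X(U)$ and per child of $U$. There are at most $n$ regions, so steps 2–4 take $2^{O(B)}n$ operations. ∎

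**Corollary 11.** *Consider a planar network with a finite list of candidate cycle lengths, each giving a regular instance. For $0<\varepsilon\le L/2$, one can compute a cycle length, stage sequences, splits and offsets whose delay is at most $1+\varepsilon$ times the minimum over all such choices. The cost per candidate is*
$$O(n\log n)+(L/\varepsilon)^{O(L/\varepsilon)}\,n,$$
*with constants that depend only on $\Delta$, $r$ and $\rho$.*

*Proof.* For each candidate, apply Theorem 10 with $\eta=r^2\rho\varepsilon/(2L)$. Lemma 4 gives $\hat J\le(1+\varepsilon)J^\star$. Keep the candidate with the smallest $\hat J$. ∎

*Remark 12.* The division of the network into areas with different cycle lengths can be optimized too. Suppose that each intersection may choose its own cycle from a fixed finite set of integers. Let $T$ be their least common multiple, and write a shorter cycle as a repeated stage sequence with linear constraints. Corollary 11 applies, with constants that also depend on the set.

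*Remark 13.* Other objectives can be handled at a higher cost. Consider $\sum_lF_l(q_l^\circ)$, where each $F_l$ is efficiently computable and 1-Lipschitz in the maximum norm on queues bounded by $sT$. An example is $F_l(q)=\langle q\rangle^2/(2sT)$, which is the objective of [1] applied to the exact queues. Let $\bar L$ be the largest row sum of $(I-\beta)^{-1}$, and replace (6) by
$$\sum_{\sigma(k)=v}F_k\big(Q[a_k,c_k]\big)+\bar L\sum_{\tau(l)=v}\|o_l-u_l\|.$$
Put $z_l=\|u_l-u_l^\circ\|$, with $z_l=0$ on entry links. Lemma 1 gives $z_l\le\|o_l-u_l\|+\sum_k\beta_{kl}z_k$, so $\sum_lz_l\le\bar L\sum_l\|o_l-u_l\|$. It also gives $F_k(q_k^\circ)\le F_k(Q[a_k,c_k])+z_k$. Hence Theorem 5 holds for the new objective. The constants of Lemma 7 grow by at most a factor $\bar L$, so Theorem 10 holds with $\bar L/\eta$ in place of $1/\eta$ in the running time.

### C. Local Search

The same decomposition bounds the loss at a local optimum. Call a plan *$k$-optimal* if its delay cannot be reduced by changing the settings on a connected set of at most $k$ intersections.

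**Theorem 14.** *Every $k$-optimal plan $x$ of a planar network satisfies*
$$J(x)\le J^\star+132\,\Delta\,nsT/\sqrt k.$$
*On regular instances, $J(x)\le\big(1+O(L/\sqrt k)\big)J^\star$.*

*Proof.* Partition $\mathcal S$ into connected *blocks*. These are the maximal regions with at most $k$ vertices, and the single vertices of $X(U)$ for $|U|>k$. A link between two blocks lies in $\mathcal N(U)$ for some region with $|U|>k$. By (10), there are at most $33\Delta n/\sqrt k$ such links.

Let $x^\star$ be an optimal plan. Let $u$ and $u^\star$ be the steady-state profiles of $x$ and $x^\star$. For a block $Y$, let $x^Y$ agree with $x^\star$ on $Y$ and with $x$ elsewhere. Let $u^Y$ agree with $u^\star$ on links with both ends in $Y$ and with $u$ elsewhere. By $k$-optimality and Theorem 5,
$$\Phi(x,u)=J(x)\le J(x^Y)\le\Phi(x^Y,u^Y).$$
The charges outside $Y$ are the same at both ends of this chain. Two profiles of one link differ by at most $sT$ in norm, so Lemma 7 gives
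$$\sum_{v\in Y}\varphi_v(x_v,u)\le\sum_{v\in Y}\varphi_v(x_v^\star,u^\star)+2sT\,|\partial Y|.$$
Sum over the blocks, counting each link between blocks twice. The second claim follows from Lemma 4. ∎

## V. Lower Bounds

We now show that the sinusoidal model cannot replace the exact one, and that the running time of Corollary 11 is close to the best possible. Throughout this section $T=s=1$, the splits are fixed, and the offsets are free.

A *street* is a chain of links that begins with an entry link of constant demand $\mu$. No traffic joins it or leaves it before its end. Each of its signals serves it at rate one during a half-open green interval longer than $\mu$.

The *probe* of a street is a lone vehicle that reaches the first signal at time $0$, ignores queues, and crosses each signal at the earliest green instant. Let $W$ be its total waiting time.

**Lemma 15.** *The contribution of a street to $J(x)$ is at least $\mu(W-1)$. It is at most $\mu$ if some time interval of length $\mu$, moved along the street at free-flow speed, lies in the green of every signal.*

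*Proof.* Serve the fluid first-in, first-out. Almost every vehicle crosses every signal during green. By induction along the street, such a vehicle that arrives during $[0,1)$ crosses each signal no earlier than the probe. It therefore waits at least $W-1$, and Little's law gives the lower bound.

For the upper bound, hold the traffic on the entry link and release it at rate one during the given interval. This is a relaxed state of the street. Its entry queue is at most $\mu$ and its other queues vanish. Apply Lemma 2. ∎

### A. The Sinusoidal Model

Consider a two-way road with intersections $1,\dots,n$, travel time $1/6$ on every link, and no other traffic. Each direction is a street with $\mu=1/6$. At intersection $v$, both directions have green during $[\theta_v,\theta_v+1/2)$.

**Theorem 16.** *On this road, every global optimum $x$ of the sinusoidal formulation of [1], [11] satisfies $J(x)\ge\frac{n-9}{6}J^\star$.*

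*Proof.* Because demand is constant, the entry links add a constant to the sinusoidal objective. Let $\delta=\theta_{v+1}-\theta_v$. The two links between $v$ and $v+1$ add a positive multiple of
$$2-\cos2\pi(\delta-\tfrac16)-\cos2\pi(\delta+\tfrac16)=2-\cos2\pi\delta.$$
So all offsets of $x$ are equal, and we may take them to be zero. Each probe then waits half a cycle at every third signal. Thus $W=\frac12\lfloor(n-1)/3\rfloor\ge(n-3)/6$, and Lemma 15 gives $J(x)\ge(n-9)/18$.

However, the road admits a two-way green wave of the classical kind [19]. Let platoons of length $1/6$ start to cross $v$ at time $v/6$ in one direction and at time $-v/6$ in the other. These times differ by $0$ or $\pm1/3$ modulo one, so a green of length $1/2$ can contain both platoons. Lemma 15 gives $J^\star\le1/3$. ∎

Here $L=n$. By Lemma 4, the sinusoidal optimum is within a constant factor of the worst plan.

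### B. Computational Hardness

We reduce from *gap coloring*. There are rational constants $\gamma\in(0,1)$ and $K$ for which the following problem is NP-hard [20], [21]. Given a graph $H$ on $N$ vertices with all degrees in $[1,K]$, distinguish between two cases:

- (yes) $H$ is 3-colorable;
- (no) every 3-coloring leaves at least $\gamma|E(H)|$ edges monochromatic.

The Gap Exponential Time Hypothesis, or Gap-ETH [23], [24], concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. The standard gap-preserving reductions to bounded-degree 3-coloring have linear size [21], [22]. So Gap-ETH implies that gap coloring needs time $2^{\Omega(N)}$.

**Theorem 17.** *There is a constant $\nu>0$ for which the following statements hold for offset optimization. They hold on instances that are regular with absolute constants and have only one-way streets, two-phase signals and no turns.*

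1. *Under Gap-ETH, no algorithm finds a $(1+\varepsilon)$-optimal plan on planar networks in time $2^{\nu L/\varepsilon}n^{O(1)}$. This remains true if $\varepsilon$ is fixed to any positive constant, or if instead $L$ is bounded by an absolute constant.*
2. *For every fixed $\alpha>0$, approximation within $n^{1-\alpha}$ is NP-hard on planar networks.*
3. *For every sufficiently large constant $L_0$, approximation within $\nu L_0$ is NP-hard on general networks with $L\le L_0$.*

*Proof.* Let $\mu=\gamma/6$ and $\kappa=\gamma/(12K)$. The construction has integer parameters $R\ge4/\kappa$ and $M\ge0$.

*Construction.* Create a street of demand $\mu$ for each vertex $i\in\{1,\dots,N\}$ of $H$, and draw the streets side by side. A *round* reverses their order by swapping neighbors, so that every pair crosses exactly once. Concatenate $R$ rounds and signalize every crossing. The resulting network is planar.

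Consider a crossing $v$ of streets $i<j$. Call it *tight* if $ij\in E(H)$ and *loose* otherwise. Street $i$ has green during $[\theta_v,\theta_v+G_v)$, and street $j$ has green half a cycle later, where
$$G_v=\tfrac16+\mu\ \text{ if tight},\qquad G_v=\tfrac12\ \text{ if loose}.$$
Define tags by $p(i,v)=0$, by $p(j,v)=0$ if $v$ is tight, and by $p(j,v)=1/2$ if $v$ is loose. A link has travel time $1$ if its street has equal tags at its two ends, and $3/2$ otherwise.

Finally, add $M$ isolated signals, each with one entry link of demand $\mu$ and a green of length $1/2$. Each adds at most $\mu$ to $J$, independently of its offset. The instance is regular with $r=1/2$ and $\rho=\mu$, and
$$n=R\binom N2+M,\qquad L=\frac{RN(N-1)+M}{N+M}.$$

*Yes case.* Take a proper coloring with colors $\chi_i\in\{0,\frac13,\frac23\}$. Let a platoon of length $\mu$ on street $i$ start to cross each $v$ at time $\chi_i+p(i,v)$ modulo one. This agrees with the travel times.

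At a crossing of $i<j$, some offset admits both platoons if the circular distance between $\chi_i$ and $\chi_j+p(j,v)-\frac12$ is at most $G_v-\mu$. At a tight crossing this distance is exactly $\frac16$. At a loose crossing it is at most $\frac13\le\frac12-\mu$. So there is a plan in which the streets contribute at most $\mu N$, by Lemma 15.

In any $(1+\varepsilon)$-optimal plan, the streets therefore contribute at most $\mu N+\varepsilon\mu(N+M)$. By Lemma 15, the waiting times of the probes under that plan satisfy
$$\sum_iW_i\le2N+\varepsilon(N+M). \tag{12}$$

*No case.* Fix any real offsets and one round. Let $w_i$ be the waiting time of probe $i$ in this round. Let $\xi_i\in\mathbb R/\mathbb Z$ be its arrival time at its first crossing of the round, minus its tag there. By the choice of travel times, it passes each tight crossing of the round within circular distance $w_i$ of $\xi_i$.

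The two greens of a tight crossing are at circular distance $\frac13-\mu$. Hence
$$\operatorname{dist}(\xi_i,\xi_j)\ge\tfrac13-\mu-w_i-w_j\qquad\text{for all }ij\in E(H).$$
Cut the circle into three equal arcs at a uniformly random rotation, and color $i$ by the arc that contains $\xi_i$. An edge $ij$ is monochromatic with probability
$$\max\{0,\,1-3\operatorname{dist}(\xi_i,\xi_j)\}\le3(\mu+w_i+w_j).$$
Taking expectations gives $\gamma|E(H)|\le3\mu|E(H)|+3K\sum_iw_i$. Since $|E(H)|\ge N/2$, we obtain $\sum_iw_i\ge\kappa N$. Summing over the rounds,
$$\sum_iW_i\ge\kappa RN. \tag{13}$$

*Choice of parameters.* The numbers $W_i$ can be computed from a plan in polynomial time. Since $\kappa R\ge4$, the bounds (12) and (13) are incompatible whenever
$$\varepsilon(N+M)\le\kappa RN/4. \tag{14}$$
Under (14), a $(1+\varepsilon)$-optimal plan therefore decides gap coloring.

For statement 1, let $\varepsilon\ge1/N$ and take
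$$R=\lceil4\max\{1,\varepsilon\}/\kappa\rceil,\qquad N+M=\lfloor N\max\{1,1/\varepsilon\}\rfloor.$$
Then (14) holds and $L\le1+10\varepsilon N/\kappa$, so $L/\varepsilon\le11N/\kappa$. If $\varepsilon$ is a constant or $\varepsilon=1/N$, then $n=N^{O(1)}$. In the latter case $L\le11/\kappa$. For small enough $\nu$, the stated running time would contradict Gap-ETH.

For statement 2, take $M=0$, $R=N^m$ and $\varepsilon=\kappa R/4$, where $(m+2)(1-\alpha)<m$. Then $n\le N^{m+2}$, so $n^{1-\alpha}\le\varepsilon$ for large $N$.

For statement 3, replace the loose crossings by overpasses and give every link travel time one. The proofs of (12) and (13) are unchanged. Take $M=0$ and $R=\lfloor L_0/K\rfloor$. Then $L\le KR\le L_0$, and (14) holds with $\varepsilon=\kappa R/4\ge\kappa L_0/(8K)$. ∎

## VI. Conclusion

The delay of a fixed-time queue network equals the minimum of a sum of local charges. On planar networks, this identity allows cycle lengths, splits and offsets to be optimized together in near-linear time for any fixed accuracy and mean trip length. It also bounds the loss of local search. Under Gap-ETH, the exponent needed for a $(1+\varepsilon)$-approximation is $L/\varepsilon$, up to a logarithmic factor. The main remaining question is whether comparable guarantees hold with random arrivals or spillback.
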